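# A short proof of the change-of-norm theorem for $k$-hyperplane clustering via nested feasible regions

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Coniglio (2026): after a suitable scaling, $k$-Hyperplane Clustering in one norm bounds the problem in another norm from below, up to an explicit multiplicative factor. Both sides of the estimate are read off a single chain of nested feasible regions. The proof uses only the variational description of the dual norm and the homogeneity of the objective. It needs no point-to-hyperplane distances, no normalization lemma, and no property of optimal solutions. The same argument shows that the exact approximation factor of the multi-norm relaxation in $\mathbb{R}^n$ is $2/(n+\sqrt n)$, which corrects the published value $1/\sqrt n$.

## 1 Introduction

In the *$k$-Hyperplane Clustering* problem, we are given points $a_1,\dots,a_m\in\mathbb{R}^n$ and must place $k$ hyperplanes at minimum total cost, each point paying its squared distance to the nearest one. The Euclidean version, $k$-HC$_2$, goes back to Bradley & Mangasarian (2000). It inherits $\mathcal{NP}$-hardness from the line-covering problem of Megiddo & Tamir (1982). An exact formulation and a heuristic appear in Amaldi & Coniglio (2013), and models with general norm-based residuals in Blanco et al. (2020).

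A natural way to bound the optimal value is to replace the norm by a more tractable one. For a single hyperplane, Blanco et al. (2015) do so with inner and outer polyhedral approximations. For $k$ hyperplanes, the subject is taken up in Coniglio (2011), whose text was not available to us, and in Coniglio (2026), the work closest to ours. Theorem 1 of the latter converts any two-sided comparison of two $p$-norms into a two-sided comparison of optimal values. It underlies the strengthened formulations that are solved there by spatial branch-and-bound.

**Contributions.** We prove that theorem in a few lines, with the same constants and for all data, dimensions, numbers of hyperplanes, and pairs of norms. We then recover the guarantees for the two polyhedral norms and determine the exact guarantee for their combination.

## 2 Preliminaries

Write $[k]:=\{1,\dots,k\}$, let $e_1,\dots,e_n$ be the coordinate vectors, and let $e$ be their sum. For $p\in[1,\infty]$, define $p'$ by $\frac1p+\frac1{p'}=1$. The only background fact behind the main proof is that $\|\cdot\|_{p'}$ is the dual norm of $\|\cdot\|_p$:

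$$
\|w\|_{p'}=\max_{x\neq0}\frac{w^\top x}{\|x\|_p}\qquad\text{for all } w\in\mathbb{R}^n. \tag{1}
$$

This is Hölder's inequality with its equality case. For $w\ne0$, the maximum is attained at $x_h=\operatorname{sgn}(w_h)|w_h|^{p'-1}$ if $1<p<\infty$, at $x_h=\operatorname{sgn}(w_h)$ if $p=\infty$, and at $x=\operatorname{sgn}(w_\ell)e_\ell$ with $|w_\ell|$ largest if $p=1$.

## 3 Comparing norms through their feasible regions

Collect the parameters of the hyperplanes $\{y:w_j^\top y=\gamma_j\}$ in a vector $z=(w_j,\gamma_j)_{j\in[k]}$. For $c>0$, the problem $k$-HC$_{(p,c)}$ of Coniglio (2026) has objective and feasible region

$$
f(z):=\sum_{i=1}^m\min_{j\in[k]}\,(a_i^\top w_j-\gamma_j)^2,
\qquad
F(p,c):=\{z:\|w_j\|_{p'}\ge c\ \text{ for all } j\in[k]\}.
$$

We abbreviate its optimal value as $\mathrm{OPT}(p,c):=\inf_{z\in F(p,c)}f(z)$. The Euclidean problem is the case $(p,c)=(2,1)$.

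The display defining $k$-HC$_{(p,c)}$ in Coniglio (2026) prints the constraint as $\|w_j\|_{p'}^2\ge c$. The square is a misprint. That paper's proofs and applications use the constraint above, and the theorem is false with the square (see Appendix B).

**Rationale.** The function $f$ depends on neither $p$ nor $c$, so it is enough to compare feasible regions. By (1), the constraint $\|w\|_{p'}\ge c$ says that there is a *witness*, namely a vector $x\neq0$ with $w^\top x\ge c\|x\|_p$. A witness remains one when the right-hand side decreases. A comparison of norms therefore gives an inclusion of feasible regions directly.

**Novelty.** The theorem is Coniglio's, and so is the observation that the $q$-norm region relaxes the $p$-norm one, which he offers as an interpretation of the result and does not use in its proof. The witness step is the classical reason why duality reverses inequalities between norms. What we add is that the same step also places the $q$-norm region inside a scaled copy of the $p$-norm region, and that these two inclusions already prove the whole theorem.

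### 3.1 The general case

The following is Theorem 1 of Coniglio (2026), where it is stated for $p,q\in\mathbb{N}\cup\{\infty\}$. All proofs are in Appendix A.

**Theorem 1.** *Let $p,q\in[1,\infty]$ and $c>0$. If $\alpha,\beta,\delta>0$ satisfy $\alpha\|x\|_p\le\beta\|x\|_q\le\delta\|x\|_p$ for all $x\in\mathbb{R}^n$, then*

$$
\frac{\alpha^2}{\delta^2}\,\mathrm{OPT}(p,c)\le \mathrm{OPT}\!\left(q,c\tfrac{\beta}{\delta}\right)\le \mathrm{OPT}(p,c).
$$

Geometrically, $F(q,c\beta/\delta)$ lies between $F(p,c)$ and its multiple by $\alpha/\delta$. The approximation factor is the square of this ratio because $f$ is homogeneous of degree two.

The original proof, which is the only earlier one we know of, is also elementary, but it passes through the distance version of the problem. It has four ingredients:

1. the point-to-hyperplane distance formula of Mangasarian (1999);
2. a normalization lemma, based on the tightness of the norm constraints at an optimal solution;
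3. the propagation of the norm comparison through three nested minimizations, a square, and a sum;
4. three applications of the lemma to move the constants into place.

Our proof replaces the first ingredient by the more basic identity (1), drops the second and third, and reduces the fourth to $f(tz)=t^2f(z)$.

Since nothing else about $f$ is used, the proof covers every nonnegative objective that is positively homogeneous of degree $r>0$, with factor $(\alpha/\delta)^r$. It also covers any two norms on $\mathbb{R}^n$, for which (1) is the definition of the dual norm.

### 3.2 The case of polyhedral norms

Taking $p=2$ and $q\in\{1,\infty\}$ recovers Corollary 1 of Coniglio (2026).

**Corollary 1.** *Both $\mathrm{OPT}(\infty,1)$ and $\mathrm{OPT}(1,\frac1{\sqrt n})$ lie between $\frac1n\mathrm{OPT}(2,1)$ and $\mathrm{OPT}(2,1)$.*

### 3.3 The multi-norm relaxation

The multi-norm relaxation requires both $\|w_j\|_1\ge1$ and $\|w_j\|_\infty\ge1/\sqrt n$ for every $j$. Its feasible region is $F_{\rm multi}:=F(\infty,1)\cap F(1,\frac1{\sqrt n})$, and we write $\mathrm{OPT}_{\rm multi}$ for the infimum of $f$ over it. Each $w_j$ now has two witnesses, and a weighted sum of them gives the exact factor.

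**Proposition 1.** *With $\rho_n:=\frac{2}{n+\sqrt n}$, we have $\rho_n\,\mathrm{OPT}(2,1)\le\mathrm{OPT}_{\rm multi}\le\mathrm{OPT}(2,1)$. For every $n$, the left inequality is an equality on an instance with $k=1$ and $\mathrm{OPT}(2,1)>0$.*

The constant $\rho_n$ also follows from the known inequality $\|w\|_1\|w\|_\infty\le\frac{1+\sqrt n}{2}\|w\|_2^2$, which we recall as an exercise in Golub & Van Loan (1996). Our proof does not rely on it.

For $n\ge2$ we have $1/n<\rho_n<1/\sqrt n$. Combining the two norms thus improves on Corollary 1, but the factor $1/\sqrt n$ stated in Corollary 2 of Coniglio (2026) does not hold. Appendix B locates the discrepancy, which does not affect Theorem 1.

## 4 Concluding remarks

We have shown that the change-of-norm theorem for $k$-Hyperplane Clustering amounts to minimizing one homogeneous function over three nested sets. Working with sets also handles the multi-norm relaxation without constructing a distance for it. We have not addressed the branch-and-bound node counts of Coniglio (2026), which are separate from the theorem. A natural next question is how close to $1$ the factor can be brought when the constraint on each $w_j$ is a disjunction of a prescribed number of polyhedra.

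## A The results and their proofs

**Theorem 1.** *Let $p,q\in[1,\infty]$ and $c>0$. If $\alpha,\beta,\delta>0$ satisfy $\alpha\|x\|_p\le\beta\|x\|_q\le\delta\|x\|_p$ for all $x\in\mathbb{R}^n$, then*

$$
\frac{\alpha^2}{\delta^2}\,\mathrm{OPT}(p,c)\le \mathrm{OPT}\!\left(q,c\tfrac{\beta}{\delta}\right)\le \mathrm{OPT}(p,c).
$$

*Proof.* By (1), for any $s\in[1,\infty]$ and $b>0$, we have $z\in F(s,b)$ if and only if each $w_j$ admits some $x_j\ne0$ with $w_j^\top x_j\ge b\|x_j\|_s$. The hypothesis, multiplied by $c/\delta$, reads

$$
c\,\|x\|_p\ \ge\ c\tfrac{\beta}{\delta}\,\|x\|_q\ \ge\ c\tfrac{\alpha}{\delta}\,\|x\|_p .
$$

Hence, keeping the same vectors $x_j$ in each inclusion,

$$
F(p,c)\ \subseteq\ F\!\left(q,c\tfrac{\beta}{\delta}\right)\ \subseteq\ F\!\left(p,c\tfrac{\alpha}{\delta}\right)=\tfrac{\alpha}{\delta}\,F(p,c). \tag{2}
$$

The infimum of $f$ is nonincreasing along this chain. Since $f(tz)=t^2f(z)$, its value on the last set is $\frac{\alpha^2}{\delta^2}\mathrm{OPT}(p,c)$. $\square$

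**Corollary 1.** *Both $\mathrm{OPT}(\infty,1)$ and $\mathrm{OPT}(1,\frac1{\sqrt n})$ lie between $\frac1n\mathrm{OPT}(2,1)$ and $\mathrm{OPT}(2,1)$.*

*Proof.* We have $\|x\|_\infty\le\|x\|_2\le\sqrt n\|x\|_\infty$ and $\|x\|_2\le\|x\|_1\le\sqrt n\|x\|_2$. The last inequality is Cauchy–Schwarz, and the others follow by squaring. Apply Theorem 1 with $p=2$, $c=\delta=1$, and $\alpha=1/\sqrt n$, first with $(q,\beta)=(\infty,1)$ and then with $(q,\beta)=(1,1/\sqrt n)$. $\square$

**Proposition 1.** *With $\rho_n:=\frac{2}{n+\sqrt n}$, we have $\rho_n\,\mathrm{OPT}(2,1)\le\mathrm{OPT}_{\rm multi}\le\mathrm{OPT}(2,1)$. For every $n$, the left inequality is an equality on an instance with $k=1$ and $\mathrm{OPT}(2,1)>0$.*

*Proof.* The first inclusion in (2), with the two parameter choices of Corollary 1, gives $F(2,1)\subseteq F_{\rm multi}$.

Now let $z\in F_{\rm multi}$ and let $w$ be any of its vectors $w_j$. Choose $\sigma\in\{-1,1\}^n$ with $\sigma_hw_h=|w_h|$ for all $h$, and choose $\ell$ with $|w_\ell|=\|w\|_\infty$. The vector $x:=\sigma+\sqrt n\,\sigma_\ell e_\ell$ satisfies

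$$
w^\top x=\|w\|_1+\sqrt n\,\|w\|_\infty\ge2,
\qquad
\|x\|_2^2=(n-1)+(1+\sqrt n)^2=\frac4{\rho_n}.
$$

By (1), $\|w\|_2\ge\sqrt{\rho_n}$. Therefore

$$
F(2,1)\subseteq F_{\rm multi}\subseteq\sqrt{\rho_n}\,F(2,1),
$$

and taking infima of $f$ proves both bounds.

For equality, take $k=1$ and the $2n$ points $\pm e_1,\dots,\pm e_n$. Then $f(w,\gamma)=2\|w\|_2^2+2n\gamma^2$, so $\mathrm{OPT}(2,1)=2$. The vector

$$
w^\star:=\frac{e+\sqrt n\,e_1}{n+\sqrt n}
$$

has $\|w^\star\|_1=1$, $\|w^\star\|_\infty=1/\sqrt n$, and $\|w^\star\|_2^2=\rho_n$. Thus $(w^\star,0)$ belongs to $F_{\rm multi}$ and has value $2\rho_n$. $\square$

## B Two corrections to Coniglio (2026)

**The squared constraint.** Suppose the constraints were $\|w_j\|_{p'}^2\ge c$. Take $n=2$, $k=1$, and the four points $\pm(1,1)$ and $\pm(2,-2)$. Then

$$
f(w,\gamma)=10w_1^2-12w_1w_2+10w_2^2+4\gamma^2\ \ge\ \tfrac{32}{5}\,\|w\|_\infty^2,
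$$

where $w=(w_1,w_2)$ and the inequality follows by completing the square in either coordinate. The hypothesis of Theorem 1 holds with $p=2$, $q=1$, $c=\delta=1$, and $\alpha=\beta=1/\sqrt2$. The $q$-norm problem would impose $\|w\|_\infty^2\ge1/\sqrt2$, so its value would be at least $32/(5\sqrt2)>4$. Yet $w=(1,1)/\sqrt2$, $\gamma=0$ is feasible for the $p$-norm problem and has value $4$. The upper bound of the theorem would therefore fail.

**The multi-norm factor.** Let $d_p(a,H):=\min_{y\in H}\|a-y\|_p$ and $N(x):=\max\{\|x\|_\infty,\|x\|_1/\sqrt n\}$. The published factor $1/\sqrt n$ rests on Lemma 3 of Coniglio (2026), which identifies $\max\{d_\infty,d_1/\sqrt n\}$ with the point-to-hyperplane distance induced by $N$. This exchanges a minimum and a maximum, and the two quantities can differ.

Indeed, let $n\ge2$, $a=0$, and $H:=\{y:(w^\star)^\top y=1\}$. Since $e$ and $\sqrt n\,e_1$ both lie on $H$, we have $\max\{d_\infty(a,H),d_1(a,H)/\sqrt n\}\le1$. On the other hand, the entries of $w^\star$ are positive and sum to $1$, so $e$ is the only point of $H$ with $\|y\|_\infty\le1$. As $N(e)=\sqrt n>1$, we conclude that $\min_{y\in H}N(y)>1$.
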